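\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\theoremname}{}
\newtheorem*{namedtheorem}{\theoremname}
\newenvironment{named}[1]{\renewcommand{\theoremname}{#1}\begin{namedtheorem}}{\end{namedtheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\PO}{\mathbf{PO}}
\newcommand{\OO}{\mathbf{OO}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Pareto Optimal Solutions Without a Density Bound}
\author{Claude}
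\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a problem with $n$ binary variables, an arbitrary set of feasible solutions, one arbitrary objective, and $d$ independent random linear objectives. Smoothed analysis bounds the expected number of Pareto optima in terms of the largest density of the coefficients, and it says nothing when that density is huge or does not exist. We show that if the coefficients of each objective are i.i.d.\ from \emph{any} distribution, or are adversarial numbers in random order, then the expectation is at most $\bigl(\sum_j \binom{n}{j}/j!\bigr)^d \le e^{2d\sqrt n}$. For $d=1$ the first bound is attained exactly, for every $n$. For all $d \le n$ the worst case is $\exp(\widetilde\Theta(\sqrt{dn}))$. We deduce subexponential exact algorithms for multicriteria paths, spanning trees and matchings under every such distribution.

The proof of the exact bound is algebraic. Divided difference operators attach a vector to each pair consisting of a solution and a ranking of the variables. The pairs in which the solution is optimal receive linearly independent vectors, and the available dimension is at most what a single Knapsack instance uses up.
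\end{abstract}

\section{Introduction}

This paper asks how many Pareto optima a random multiobjective binary problem can have when the distribution of its coefficients is arbitrary.

\subsection{The size of the Pareto set}

A solution of a problem with several objectives is \emph{Pareto optimal} if no other solution is at least as good in all of them. Listing these solutions is the usual way to present a tradeoff. It is also the work done by many dynamic programs, such as the Nemhauser--Ullmann algorithm for Knapsack~\cite{NU69}. The list tends to be short in practice, and a long line of research, surveyed in~\cite{Rog20}, has tried to explain why.

The standard bad example is the Knapsack instance in which item $j$ has weight $2^j$ and profit $2^j$. All $2^n$ subsets are Pareto optimal. The example has two features: its numbers are extreme, and its two criteria are perfectly aligned. Smoothed analysis removes both features at once, by adding noise at an inverse polynomial fraction of the largest coefficient. We ask what happens when only the alignment is removed.

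\subsection{Distribution-free analysis}

The oldest results in the area are of this kind. Among $N$ i.i.d.\ points in $\mathbb{R}^{d+1}$ with independent continuous coordinates, the expected number of Pareto optima is $O(\log^d N)$~\cite{BKST78}. The distributions play no role, because only the rankings of the points matter. Moitra and O'Donnell~\cite{MO12} use this theorem as the benchmark for their smoothed bound.

In a combinatorial problem the independent objects are the \emph{items}, and the value of a solution is a sum over its items. Now the distribution does matter. The standard \emph{$\phi$-semirandom} model requires the coefficients to lie in $[-1,1]$ and to have densities at most $\phi$. This parameter can be enormous or infinite even for i.i.d.\ coefficients. That happens when they have atoms, or form tight clusters, or range over many orders of magnitude.

We work in the \emph{shuffled model}. The random objectives are independent of one another, and the coefficients within each one are exchangeable. They may be i.i.d.\ from any distribution. They may also be $n$ numbers written down by an adversary and dealt to the items at random, as in the random assignment model for secretary problems~\cite{Sot13}. The feasible set and one further objective are adversarial, just as in~\cite{MO12}.

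\subsection{Previous work}

Write $d$ for the number of random objectives. In the $\phi$-semirandom model, Beier and V\"ocking~\cite{BV04} gave the first polynomial bound for $d=1$, later sharpened to $O(\phi n^2)$~\cite{BRV07}. R\"oglin and Teng~\cite{RT09} handled every constant $d$. Moitra and O'Donnell~\cite{MO12} proved the bound $O(n^{2d}\phi^{d(d+1)/2})$, and Brunsch and R\"oglin~\cite{BR15} obtained $O(n^{2d}\phi^d)$ for quasiconcave densities. When each coefficient has its own distribution, a factor $\phi^d$ is necessary~\cite{BGRR14}. On the algorithmic side, a binary problem with a pseudopolynomial algorithm has polynomial smoothed complexity~\cite{BV06,RT09}.

These upper bounds become trivial as $\phi\to\infty$. For general feasible sets we know of no earlier bound $2^{o(n)}$ that holds for all i.i.d.\ distributions, even when $d=1$.

We compare sets of ranked items by an order due to Gale~\cite{Gal68}, who showed that a matroid has a single best basis in this order. The literature on ordinal optimization uses closely related orders (see~\cite{KSS23}), and obtains polynomial bounds when the items fall into a constant number of quality levels. Here there are $n$ levels. The quantity that answers our question is
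\[
L(n)=\sum_{j=0}^n \binom nj \frac1{j!} \;\sim\; \frac{e^{2\sqrt n}}{2\sqrt{\pi e}\,n^{1/4}},
\]
the expected number of increasing subsequences of a random permutation~\cite{LP81}. The same sum arises in G\"artner's analysis of the Random-Facet pivot rule~\cite{Gar02}.

\subsection{Our contribution}

We prove that the expected number of Pareto optima in the shuffled model is at most $L(n)^d$. For $d=1$, equality holds for the bad example above once its profits are shuffled. So no choice of feasible set, nonlinear objective and distribution is worse than this one Knapsack instance. Independence of the criteria alone brings $2^n$ down to $e^{\Theta(\sqrt n)}$, and a polynomial bound requires some assumption on the numbers.

Our upper bounds use only the \emph{rankings} of the items. They therefore hold for the union of the Pareto sets over all coefficients consistent with those rankings. As one consequence, for any set family and a random ranking of its ground set, there is a list of expected size at most $L(n)$ that contains a maximum-weight member for every consistent weight function.

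We prove three further results. First, the method gives an exact form of smoothed analysis: shuffling a worst-case bicriteria instance only within groups of $r$ items leaves $L(r)^{n/r}\le e^{2n/\sqrt r}$ expected optima in the worst case. Second, a different argument finds the dependence on $d$ up to logarithms in the exponent. The worst case is $\exp(\widetilde\Theta(\sqrt{dn}))$, which remains subexponential for almost linearly many objectives. Third, we give a distribution-free counterpart of the algorithmic theorem of~\cite{BV06,RT09}. If the exact version of a problem is pseudopolynomial, then its Pareto set can be computed with high probability in time $\exp(\widetilde O(d\sqrt n))$.

\section{Our results and approach}

\subsection{Problem definitions}

Fix a set $\calS\subseteq\{0,1\}^n$ of \emph{solutions}. We identify a solution $x$ with a set of \emph{items} in $[n]$, and write $|x|$ for its size. We write $\Sym_n$ for the symmetric group and $H_n$ for $1+\frac12+\dots+\frac1n$.

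\paragraph{Values and objectives.} The \emph{values} form a random $d\times n$ real matrix $V$, with rows $V^i$ and entries $V^i_j$. The rows are independent, and the law of each row is invariant under permuting its entries. For $i\in[d]$, the $i$'th objective of $x$ is $V^ix$. The last objective is an arbitrary injective function on $\calS$, fixed before $V$ is drawn. We write $x\succ y$ if $x$ has a larger last objective than $y$.

\paragraph{Pareto optima.} All objectives are maximized. Thus $y\in\calS$ is Pareto optimal if no $x\succ y$ has $Vx\ge Vy$ entrywise. The set of such $y$ is $\PO$. If the last objective has ties, or is absent, we break ties in any fixed way. Every Pareto optimal objective vector is then still represented in $\PO$.

\subsection{Our results}

\begin{named}{Main Theorem}
$\Ex[|\PO|]\le L(n)^d\le e^{2d\sqrt n}$. For $d=1$ and every $n$, some instance has $\Ex[|\PO|]=L(n)$. If every solution has at most $k\ge1$ items, then also $\Ex[|\PO|]\le e^{2d\sqrt{kH_n}}$.
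\end{named}

The next theorem needs less symmetry and allows structural zeros. A \emph{block} is a set of positions within one row of $V$.

\begin{named}{Block Theorem}
Fix disjoint blocks. In place of the assumptions above, suppose that $V$ is zero outside the blocks and that its law is invariant under permuting the entries of any one block. Then $\Ex[|\PO|]\le\prod_B L(|B|)$. If no item belongs to two blocks, some instance attains equality.
\end{named}

For example, when each of the $d$ objectives depends on its own $n$ variables, the worst case is exactly $L(n)^d$. When all objectives share the same $n$ variables, the growth in $d$ is slower.

\begin{named}{Many-Objectives Theorem}
There is an absolute constant $C$ such that $\Ex[|\PO|]\le\exp(C\sqrt{dn}\,\ln^2 n)$ for all $n\ge2$ and $d\ge1$. For every $d\le n$, some instance has $\Ex[|\PO|]\ge 2^{\sqrt{dn}/4}$.
\end{named}

An \emph{exact oracle} takes $w\in\mathbb{Z}_{\ge0}^n$ and an integer $W$. It returns the $\succ$-best $x\in\calS$ with $w\cdot x=W$, if there is one, in time polynomial in the input size and $\max_j w_j$.

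\begin{named}{Enumeration Theorem}
Suppose there is an exact oracle, $n\ge2$, and every solution has at most $k\ge1$ items. Put $s=\sqrt{kH_n}$. A randomized algorithm, running in time $n^{O(ds)}$ times a polynomial in the input size, outputs $\PO$ with probability at least $1-2e^{-6ds}$ over $V$ and its own coins.
\end{named}

\subsection{Our approach}\label{sec:approach}

The smoothed analyses cut objective space into small boxes and bound the chance that a sum of coefficients lands in one. We have no such estimate, so we discard the numbers altogether.

\paragraph{Rankings and patterns.} A \emph{ranking} is a permutation $\pi\in\Sym_n$, where $\pi(r)$ is the $r$'th best item. Sorting the rows of $V$, with ties broken at random, gives independent uniform rankings $\pi^1,\dots,\pi^d$. The \emph{pattern} of $y$ under $\pi$ is the string $y\pi=(y_{\pi(1)},\dots,y_{\pi(n)})$. Products of permutations are compositions, so $(y\pi)\sigma=y(\pi\sigma)$.

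For strings $p,q$, write $q\dom p$ if $|q|=|p|$ and every prefix of $q$ has at least as many $1$'s as the same prefix of $p$. Equivalently, $x\pi\dom y\pi$ if and only if some bijection from $y\setminus x$ to $x\setminus y$ sends every item to a better-ranked one.

\begin{definition}
A solution $y$ is an \emph{ordinal optimum} if no $x\succ y$ satisfies $x\pi^i\dom y\pi^i$ for all $i\in[d]$. The set of ordinal optima is $\OO$.
\end{definition}

Since $x\pi^i\dom y\pi^i$ implies $V^ix\ge V^iy$, we have $\PO\subseteq\OO$. We prove our upper bounds for $\OO$.

\paragraph{From uniqueness to independence.} Let $d=1$, fix a pattern, and ask for the probability that some ordinal optimum has that pattern. Suppose the pattern has a single $1$, in position $t$. Among the $t$ rankings obtained by rotating the top $t$ items, at most one qualifies, so the probability is at most $1/t$. As in~\cite{MO12}, we have split the possibilities into classes that each contain at most one optimum.

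For the pattern $0101$, swapping within the first two positions and within the last two gives classes of size four. This proves a bound of $1/4$, but the worst case is $5/24$. To reach the exact answer we replace uniqueness by linear independence:

\begin{center}
\fbox{\parbox{5.2in}{\emph{For each pattern there is a low-rank matrix, indexed by rankings, whose restriction to the qualifying rankings is triangular and invertible, whatever $\calS$ and $\succ$ may be.}}}
\end{center}

Bounding a set by the rank of a matrix with prescribed zeros is Haemers's method~\cite{Hae79}, and the triangular version is used in index coding~\cite{BBJK11}. The task is to find the matrix. We build it from the divided difference operators of Schubert calculus~\cite{BGG73,Dem73}. Rank is multiplicative under tensor products, so passing from one objective to $d$ takes no extra work.

\section{Outline of the proof}\label{sec:outline}

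This section reduces the upper bounds in the Main and Block Theorems to three lemmas, which are proved in Sections~\ref{sec:support}--\ref{sec:counting}. Section~\ref{sec:lower} contains all the lower bounds. Sections~\ref{sec:many} and~\ref{sec:alg} treat many objectives and algorithms.

\subsection{Three lemmas}

For each $p\in\{0,1\}^n$ we will construct a rational matrix $M_p$ whose rows and columns are indexed by $\Sym_n$.

\begin{named}{Support Lemma}
The diagonal entries of $M_p$ are nonzero. If $M_p[\pi,\sigma]\ne0$ and $x\sigma=p$, then $x\pi\dom p$. If in addition $x\pi=p$, then $\sigma=\pi$.
\end{named}

Given $\tau\in\Sym_n$, say that $r$ \emph{beats} $r'$ if $r<r'$ and $\tau(r)>\tau(r')$. One may picture a Knapsack item that is both lighter and more profitable than another. A set is \emph{$\tau$-closed} if it contains everything that beats one of its members. Let $c(p)$ be the number of $\tau$ for which $p$ is $\tau$-closed.

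\begin{named}{Rank Lemma}
$\rank(M_p)\le c(p)$.
\end{named}

Let $L(n,k)=\sum_{|p|=k}c(p)/n!$. This is the expected number of closed sets of size $k$ for a uniform $\tau$.

\begin{named}{Counting Lemma}
$\sum_{k}L(n,k)=L(n)\le e^{2\sqrt n}$. For $k\ge1$, $\sum_{k'\le k}L(n,k')\le e^{2\sqrt{kH_n}}$.
\end{named}

\subsection{Proof of the Main Theorem's upper bounds}

Fix patterns $p^1,\dots,p^d$ with the same number of $1$'s. Let $\calG$ be the set of tuples $\vec\pi=(\pi^1,\dots,\pi^d)$ under which some ordinal optimum $y$ has $y\pi^i=p^i$ for all $i$. This $y$ is determined by $\vec\pi$, and we call it $y(\vec\pi)$. Consider the $\calG\times\calG$ matrix
\[
K[\vec\pi,\vec\sigma]=\prod_{i=1}^d M_{p^i}[\pi^i,\sigma^i].
\]

Suppose $K[\vec\pi,\vec\sigma]\ne0$, and put $y=y(\vec\pi)$ and $x=y(\vec\sigma)$. By the Support Lemma, $x\pi^i\dom p^i=y\pi^i$ for every $i$. Since $y$ is an ordinal optimum under $\vec\pi$, we cannot have $x\succ y$. If $x=y$, the lemma gives $\vec\sigma=\vec\pi$. So when $\calG$ is sorted by the last objective of $y(\vec\pi)$, the matrix $K$ is triangular. Its diagonal is nonzero, and it is a submatrix of $M_{p^1}\otimes\dots\otimes M_{p^d}$. By the Rank Lemma,
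\[
|\calG|=\rank(K)\le c(p^1)\cdots c(p^d).
\]
Divide by $n!^d$ and sum over the patterns. This gives
\begin{equation}\label{eq:main}
\Ex[|\OO|]\le\sum_k L(n,k)^d\le\Bigl(\sum_k L(n,k)\Bigr)^d,
\end{equation}
where $k$ ranges over the sizes that occur in $\calS$. The Counting Lemma now gives both upper bounds.\qed

\medskip
A singleton is $\tau$-closed exactly when it is a left-to-right maximum of $\tau$, so $L(n,1)=H_n$. When $\calS$ consists of singletons, \eqref{eq:main} therefore recovers the $O(\log^d n)$ bound of~\cite{BKST78}.

\subsection{Proof of the Block Theorem's upper bound}

Among solutions that agree on the items of every block, only the $\succ$-best can be Pareto optimal. Delete the others. Sorting each block $B$ gives independent uniform rankings $\pi^B$. A solution is now determined by these rankings together with its patterns $p^B\in\{0,1\}^{|B|}$. If the pattern of $x$ is $\dom$ that of $y$ in every block, then $Vx\ge Vy$. So the preceding argument applies with one tensor factor for each block, and gives $|\calG|\le\prod_B c(p^B)$. Dividing by $\prod_B|B|!$ and summing over all patterns yields $\prod_B L(|B|)$.\qed

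\section{The Support Lemma}\label{sec:support}

\subsection{The matrices}

Let $s_a$ be the transposition of $a$ and $a+1$. The \emph{divided difference} $\partial_a$ acts on functions $F\colon\Sym_n\to\mathbb{Q}$ by
\[
(\partial_aF)(\pi)=\frac{F(\pi)-F(\pi s_a)}{\pi(a)-\pi(a+1)}.
\]
As a matrix, $\partial_a$ has exactly two nonzero entries in row $\pi$, in columns $\pi$ and $\pi s_a$.

A \emph{defect} of $p$ is a pair $r<r'$ with $p_r=0$ and $p_{r'}=1$. Suppose $p$ has $\ell$ defects. Sort $p$ into $1\cdots10\cdots0$ by repeatedly changing an adjacent $01$ to $10$. This takes exactly $\ell$ steps. Fix one way of doing it, and write $p_{(0)}=p$ and $p_{(t)}=p_{(t-1)}s_{a_t}$. Define
\[
\omega=s_{a_1}\cdots s_{a_\ell},\qquad
\Delta_p=\partial_{a_1}\cdots\partial_{a_\ell},\qquad
M_p[\pi,\sigma]=\Delta_p[\pi,\sigma\omega].
\]
Thus $M_p$ is $\Delta_p$ with its columns permuted.

\subsection{Proof of the lemma}

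Expand the product $\Delta_p$. The entry $M_p[\pi,\sigma]$ is a sum with one nonzero term for each choice of $v_t\in\{\mathrm{id},s_{a_t}\}$ satisfying $\pi v_1\cdots v_\ell=\sigma\omega$. Take such a choice, let $x\sigma=p$, and put $q_{(t)}=x\pi v_1\cdots v_t$. Then $q_{(0)}=x\pi$ and $q_{(\ell)}=p\omega=p_{(\ell)}$.

We show by downward induction that $q_{(t)}\dom p_{(t)}$. In passing from $t$ to $t-1$, only the prefix sums of length $a=a_t$ can change. The string $p_{(t-1)}$ has a $0$ in position $a$, so its first $a$ entries have the same sum as its first $a-1$ entries. By induction this is at most the sum of the first $a-1$ entries of $q_{(t-1)}$, and hence at most the sum of its first $a$ entries. At $t=0$ we obtain $x\pi\dom p$.

Now suppose $x\pi=p$. Then $q_{(0)}$ has $\ell$ defects and $q_{(\ell)}$ has none. An adjacent swap removes at most one defect, so $v_t=s_{a_t}$ for every $t$, and $\sigma=\pi$. This also shows that the sum for a diagonal entry has exactly one term. The diagonal entries are therefore nonzero.\qed

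\section{The Rank Lemma}\label{sec:rank}

We use two classical facts about divided differences~\cite[Chapter~II]{Mac91}. First, $\partial_a^2=0$. Second, if $\tau=s_{b_1}\cdots s_{b_m}$ is a shortest expression for $\tau$, then $\partial_\tau=\partial_{b_1}\cdots\partial_{b_m}$ depends only on $\tau$. These facts are usually stated for polynomials. They hold here because every function on $\Sym_n$ is a polynomial in $\pi(1),\dots,\pi(n)$.

If $\tau(a)<\tau(a+1)$, then appending $s_a$ to a shortest expression for $\tau$ gives one for $\tau s_a$. Otherwise $\tau$ has a shortest expression that ends in $s_a$. Hence
\begin{equation}\label{eq:nil}
\partial_\tau\partial_a=\begin{cases}\partial_{\tau s_a}&\text{if }\tau(a)<\tau(a+1),\\ 0&\text{otherwise.}\end{cases}
\end{equation}

Let $\lambda_\tau$ be the row of $\partial_\tau$ indexed by the identity. Expanding the product shows that $\lambda_\tau$ is nonzero in column $\tau$, and that its other nonzero columns are permutations with shorter expressions than $\tau$. So the $n!$ row vectors $\lambda_\tau$ form a basis. The row space of $\Delta_p$ is therefore spanned by the vectors $\lambda_\tau\Delta_p$, and
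\[
\rank(M_p)=\rank(\Delta_p)\le\#\{\tau:\partial_\tau\partial_{a_1}\cdots\partial_{a_\ell}\ne0\}.
\]

To see which $\tau$ are counted, lay out $n$ cards, the $r$'th showing the bit $p_r$ and the label $\tau(r)$. Perform the swaps $s_{a_1},\dots,s_{a_\ell}$. By~\eqref{eq:nil}, the product is nonzero only if at every swap the left card has the smaller label. The swaps sort the bits, so the two cards of every defect $r<r'$ are swapped at some point, with card $r$ on the left. Thus $\tau(r)<\tau(r')$ for every defect. This says exactly that $p$ is $\tau$-closed.\qed

\section{The Counting Lemma}\label{sec:counting}

``Beats'' is a partial order, and the closed sets are its up-sets. Up-sets are in bijection with antichains, and the antichains are the sets on which $\tau$ is increasing. A given $j$-set has this property with probability $1/j!$. Therefore
\[
\sum_kL(n,k)=\sum_j\binom nj\frac1{j!}\le\sum_j\frac{n^j}{j!^2}\le\Bigl(\sum_j\frac{n^{j/2}}{j!}\Bigr)^2\le e^{2\sqrt n}.
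\]

For the second bound let $F_n(z)=\sum_kL(n,k)z^k$, with $F_0=1$. The position $r=\tau^{-1}(n)$ is uniform. Nothing beats it, and it beats every later position. So the closed sets containing $r$ correspond to the closed sets of the other $n-1$ positions. The closed sets omitting $r$ are the closed subsets of $[r-1]$. Hence
\[
F_n=zF_{n-1}+\tfrac1n(F_0+\dots+F_{n-1}).
\]
Take $\theta>0$, and put $z=\theta/(1+\theta)$ and $G_n=\prod_{j=1}^n(1+\theta/j)$. Induction gives $G_0+\dots+G_{n-1}=nG_n/(1+\theta)$. A second induction then gives $F_n(z)\le zG_{n-1}+G_n/(1+\theta)\le G_n$. It follows that
\[
\sum_{k'\le k}L(n,k')\le z^{-k}F_n(z)\le\exp(k/\theta+\theta H_n).
\]
Choose $\theta=\sqrt{k/H_n}$.\qed

\section{The lower bounds}\label{sec:lower}

Let $\calS=\{0,1\}^n$, with last objective $-\sum_j2^jx_j$. Suppose that the nonzero values in each row are distinct powers of two. Call a set $I$ \emph{$i$-closed} if every $j\in I$ has $V^i_j>0$, and $I$ contains every $j'<j$ with $V^i_{j'}>V^i_j$.

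\begin{named}{Closure Lemma}
If $I_i$ is $i$-closed for each $i\in[d]$, then $y=I_1\cup\dots\cup I_d$ is Pareto optimal.
\end{named}
\begin{proof}
Let $x\succ y$. The largest item $j$ on which $x$ and $y$ differ lies in $y$, say in $I_i$. Every item of $x\setminus y$ is smaller than $j$ and lies outside $I_i$, so its value in row $i$ is less than $V^i_j$. These values are zeros or distinct powers of two, so they sum to less than $V^i_j$. Hence $V^ix<V^iy$.
\end{proof}

\paragraph{Equality in the Main and Block Theorems.} Number the items so that each block is an interval. Fill block $B$ with the numbers $2^j$, $j\in B$, in random order, independently for different blocks. A set is then $i$-closed exactly when it is a union of closed subsets of the blocks in row $i$. The Closure and Counting Lemmas give $\Ex[|\PO|]\ge\prod_BL(|B|)$. A single block gives the equality in the Main Theorem.

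\paragraph{Many objectives.} Let the rows be independent shuffles of $2^1,\dots,2^n$, and put $t=\lfloor n/d\rfloor$. Let $T_i$ be the set of the top $t$ items in row $i$, and let $U_i$ consist of the items of $T_i$ that lie in no other $T_{i'}$.

Take any subset of $U_i$ that is closed, for row $i$, within $U_i$. The smallest $i$-closed set containing it lies in $T_i$. It gains no items of $U_i$ and meets no other $U_{i'}$. Different choices of these $d$ subsets therefore give different Pareto optima. Given $T_1,\dots,T_d$, the rankings inside these sets are independent and uniform, so
\[
\Ex[|\PO|]\ge\Ex\Bigl[\prod_iL(|U_i|)\Bigr].
\]
By the Erd\H{o}s--Szekeres theorem and symmetry, the longest increasing subsequence of a random permutation of $[m]$ has expected length at least $\sqrt m$. So $L(m)\ge2^{\sqrt m}$ by Jensen's inequality. Also $\sqrt{|U_i|}\ge|U_i|/\sqrt t$, and $\Ex[|U_i|]=t(1-t/n)^{d-1}\ge t/e$. Using Jensen's inequality again, and $t\ge n/(2d)$, we get $\Ex[|\PO|]\ge2^{d\sqrt t/e}\ge2^{\sqrt{dn}/4}$.

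\paragraph{Independent entries.} The lower bounds in the Main and Many-Objectives Theorems need only that each row consist of distinct powers of two in random order. They are approached as $N\to\infty$ by i.i.d.\ entries that are uniform on $\{2^1,\dots,2^N\}$.

\section{Many objectives}\label{sec:many}

We now prove that $\Ex[|\OO|]\le\exp(O(\sqrt{dn}\ln^2n))$. We may assume that $n$ is large and $d\le n/\ln^4n$, since otherwise the bound $2^n$ suffices. At the cost of a factor $n+1$, we may assume that all solutions have the same size.

The first step moves the items of an optimum slightly up in every ranking, which separates it from its competitors. This device comes from Ta-Shma's proof of the Isolation Lemma~\cite{TaS15}. The second step shows that separated families are small.

\subsection{Grades and separation}

Put $m=\lceil\sqrt n/\ln n\rceil$. For $b\in[2m]$ define
\[
h_b=\min(b,2m+1-b),\qquad \mu_b=\frac{h_b}{m(m+1)},\qquad Q=\sum_b\frac1{\mu_b}=2m(m+1)H_m.
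\]
A \emph{grading} is a matrix $g\in[2m]^{d\times n}$, in which lower grades are better. A \emph{random grading} has i.i.d.\ entries with law $\mu$. A \emph{cell} is a pair $(i,b)\in[d]\times[2m]$, and its \emph{mass} is $\mu_b$. A \emph{difference} is a vector $v\in\{-1,0,1\}^n$ whose entries sum to zero. Given $g$, set
\[
P_{i,b}(v)=\sum_{j:\,g^i_j\le b}v_j,\qquad \Lambda_{i,b}(v)=P_{i,b-1}(v)+P_{i,b}(v),\qquad N_{i,b}(v)=\sum_{j:\,g^i_j=b}|v_j|.
\]
The cell $(i,b)$ \emph{separates} $x$ and $y$ if $|\Lambda_{i,b}(x-y)|>N_{i,b}(x-y)$. A family of solutions is \emph{separated} if every two of its members are separated by some cell. Let $R(g)$ be the largest size of a separated family.

\begin{named}{Shifting Lemma}
For a random grading $g$, we have $\Ex[|\OO|]\le\exp(O(\sqrt{dn}\ln^{3/2}n))\cdot\Ex[R(g)^2]^{1/2}$.
\end{named}
\begin{proof}
Let $\nu_b=(h_b-1)/(m(m-1))$ for $b\in[2m]$, and $\nu_b=0$ for other $b$. This is a distribution on $\{2,\dots,2m-1\}$. Generate the rankings by drawing a grading $f$ with i.i.d.\ entries from $\nu$ and breaking ties at random. Obtain $f^y$ from $f$ by subtracting $1$ in the columns of $y$ and adding $1$ in the other columns. Call $y$ \emph{$g$-isolated} if, under $g$, it is separated from every $x\succ y$. At most $R(g)$ solutions are $g$-isolated.

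We claim that every ordinal optimum $y$ is $f^y$-isolated. Suppose that some $x\succ y$ is not separated from $y$ under $g=f^y$, and fix a row $i$. Let $X_b$ and $Y_b$ count the items of $x\setminus y$ and of $y\setminus x$ whose $g$-grade is at most $b$. For every $b$,
\[
2(X_b-Y_{b-1})=N_{i,b}(x-y)+\Lambda_{i,b}(x-y)\ge0.
\]
Match $x\setminus y$ with $y\setminus x$ in order of $g$-grade. By this inequality, the $g$-grade of each item of $x\setminus y$ exceeds that of its partner by at most $1$. Its $f$-grade is therefore strictly lower than its partner's. Thus $x\pi^i\dom y\pi^i$ for all $i$, a contradiction.

Now sum over $y$, and change measure from the law of $f^y$ to that of a random grading:
\[
\Ex[|\OO|]\le\Ex\Bigl[R(g)\prod_{j=1}^n\max(Z_j^+,Z_j^-)\Bigr],\qquad Z_j^\pm=\prod_{i=1}^d\frac{\nu_{g^i_j\pm1}}{\mu_{g^i_j}}.
\]
Each factor of $Z_j^\pm$ has mean $1$. Since $h_b-2\le m(m-1)\nu_{b\pm1}\le h_b$, we have $|\nu_{b\pm1}/\mu_b-1|\le4/h_b$. So each factor has variance at most $\gamma=32H_m/m^2$. Our assumptions give $d\gamma\le1$, and hence $Z_j^\pm$ has variance at most $(1+\gamma)^d-1\le2d\gamma$. The $L^2$ norm of $\max(Z_j^+,Z_j^-)$ is then at most $1+2\sqrt{2d\gamma}$. The columns are independent, so Cauchy--Schwarz proves the lemma with the factor $\exp(2n\sqrt{2d\gamma})$.
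\end{proof}

\subsection{Good gradings}

Put $\eps=1/48$ and $T=\lceil C_0\sqrt{dQ\ln n}\rceil$, where $C_0$ is a large absolute constant. Then $T=O(\sqrt{dn})$. Our assumptions also give $T\ge2d(\log_2m+1)$.

Fix an integer scale $D\ge T$. The \emph{sketch} of a difference $v$ is built one row at a time. In row $i$, start with $a=0$. Find the least $b>a$ with $|P_{i,b}(v)-P_{i,a}(v)|>\eps\mu_bD$, record $(i,b,P_{i,b}(v))$, set $a=b$, and repeat while possible.

If $v$ and $v'$ have the same sketch, then $|P_{i,b}(v)-P_{i,b}(v')|\le2\eps\mu_bD$ in every cell. Adjacent masses differ by a factor of at most two, so
\begin{equation}\label{eq:sketch}
|\Lambda_{i,b}(v)-\Lambda_{i,b}(v')|\le6\eps\mu_bD=\mu_bD/8.
\end{equation}
Call a cell \emph{thin} for $v$ if $N_{i,b}(v)\le\mu_bD/4$. Call $g$ \emph{$D$-good} if both of the following hold:
\begin{enumerate}
\item[(a)] every difference with $\|v\|_1\le D$ has fewer than $2T$ records in its sketch;
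\item[(b)] every difference with $D/2<\|v\|_1\le D$ has fewer than $T$ thin cells.
\end{enumerate}

\begin{named}{Goodness Lemma}
For $D\ge T$, a random grading is $D$-good with probability at least $1-n^{-5D}$.
\end{named}
\begin{proof}
Suppose $v$ violates (a). Its records give at least $2T$ disjoint intervals $(a,b]$ of cells. Call an interval \emph{even} if its masses vary by a factor of at most two. An uneven interval contains a grade $b'$ for which $h_{b'}$ is a power of two. So at most $2d(\log_2m+1)\le T$ intervals are uneven.

Fix $v$, disjoint even intervals $I_1,\dots,I_T$, and signs $\xi_1,\dots,\xi_T$. Let $I_t$ have right endpoint $b_t$ and total mass $\mu(I_t)$. We bound the probability that, for every $t$, the increment of $P(v)$ across $I_t$ has sign $\xi_t$ and absolute value above $\eps\mu_{b_t}D$. Evenness gives $\mu(I_t)/\mu_{b_t}^2\le4\sum_{b\in I_t}1/\mu_b$. By Cauchy--Schwarz,
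\[
W:=\sum_t\frac{\mu_{b_t}^2}{\mu(I_t)}\ge\frac{T^2}{4dQ}\ge\frac{C_0^2\ln n}4.
\]
Define $\psi$ to be $\xi_t\eps\mu_{b_t}/(2\mu(I_t))$ on the cells of $I_t$, and zero on all other cells. Let $\Xi=\sum_{i,j}v_j\psi(i,g^i_j)$. On the event in question, $\Xi\ge\eps^2DW/2$. On the other hand $|\psi|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. The linear terms cancel because $\sum_jv_j=0$, which leaves
\[
\Ex[e^\Xi]\le\exp\Bigl(D\sum_{i,b}\mu_b\,\psi(i,b)^2\Bigr)=\exp(\eps^2DW/4).
\]
So the event has probability at most $\exp(-\eps^2DW/4)\le n^{-\eps^2C_0^2D/16}$.

For (b), fix $v$ and a set of $T$ cells. By Cauchy--Schwarz their total mass $W'$ is at least $T^2/(dQ)\ge C_0^2\ln n$. The sum of $N_{i,b}(v)$ over these cells is a sum of independent indicators, with mean at least $DW'/2$. If all the cells are thin, the sum is at most $DW'/4$. By the Chernoff bound this has probability at most $\exp(-DW'/16)\le n^{-C_0^2D/16}$.

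There are at most $(2n+1)^D$ choices of $v$, and $n^{O(T)}\le n^{O(D)}$ choices of intervals, signs and cells. A union bound finishes the proof when $C_0$ is large enough.
\end{proof}

\subsection{Halving the diameter}

\begin{named}{Halving Lemma}
Let $g$ be $D$-good, and let $\calF$ be a separated family of Hamming diameter at most $D$. Then $\calF$ has a subfamily of diameter at most $D/2$ and size at least $n^{-O(T)}|\calF|$.
\end{named}
\begin{proof}
Fix $z\in\calF$. Classify each $x\in\calF$ by the sketch of $x-z$, and keep the largest class. By (a) this loses a factor $n^{O(T)}$. By~\eqref{eq:sketch}, any two remaining members satisfy $|\Lambda_{i,b}(x-y)|\le\mu_bD/8$ in every cell.

Repeat the following step $T$ times, stopping early if one member is left. Remove a member $x$. For each remaining $y$, choose a cell $(i,b)$ that separates $y$ from $x$. Keep the largest class of $y$'s that share both this cell and the value $\Lambda_{i,b}(x-y)$. The step loses a factor $n^{O(1)}$.

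Any two survivors $y,y'$ have $\Lambda_{i,b}(y-y')=0$, so this cell is never chosen again. The cell is also thin for $y-y'$, because
\[
N_{i,b}(y-y')\le N_{i,b}(x-y)+N_{i,b}(x-y')<|\Lambda_{i,b}(x-y)|+|\Lambda_{i,b}(x-y')|\le\mu_bD/4.
\]
After $T$ steps, every pair of survivors has $T$ thin cells. By (b), their distance is at most $D/2$.
\end{proof}

To finish, consider the scales $T,2T,4T,\dots$, up to the first one that is at least $n$. Let $D^*$ be the largest of them at which $g$ is not good, or $D^*=T$ if there is none. Apply the Halving Lemma at every scale above $D^*$, from the top down. A family of diameter at most $D^*$ has at most $(n+1)^{D^*}$ members. Hence
\[
R(g)\le n^{O(T\ln n)}(n+1)^{D^*}.
\]
The Goodness Lemma gives $\Ex[(n+1)^{2D^*}]\le(n+1)^{2T}+1$. So $\Ex[R(g)^2]^{1/2}\le\exp(O(\sqrt{dn}\ln^2n))$, and the Shifting Lemma completes the proof of the Many-Objectives Theorem.\qed

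\section{Algorithms}\label{sec:alg}

We count arithmetic operations at unit cost, as in~\cite{Rog20}, and allow sampling of real random variables.

\subsection{Dynamic programs}

Every list kept by the Nemhauser--Ullmann algorithm, or by the multicriteria Bellman--Ford algorithm, is the Pareto set of a family of solutions that is fixed in advance. For constant $d$, the running time is the total size of these lists, up to polynomial factors~\cite[Section~1]{Rog20}. So the Main Theorem applies directly. In particular, consider a simple graph on $N$ vertices with one adversarial and $d$ shuffled positive edge costs. All its Pareto optimal paths can be found in expected time $\exp(O(d\sqrt{N\ln N}))$.

\subsection{Proof of the Enumeration Theorem}

We borrow from~\cite{MO12} the idea of describing each optimum by a short \emph{testimony} from which it can be rebuilt. Here the algorithm tries every testimony. Put $\eta=s/k=H_n/s$ and $t=\lceil8ds\rceil$.

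\begin{center}
\fbox{\parbox{5.6in}{
\begin{enumerate}\itemsep0pt
\item For each row $i$, draw $n$ independent $\mathrm{Exp}(1)$ variables. Assign them to the items as \emph{scores} $u^i_j$, with better-ranked items getting higher scores. Give up if more than $t$ of the $dn$ scores exceed $H_n$.
\item Give item $j$ the \emph{color} $\lfloor u^i_j/\eta\rfloor$ in row $i$. The \emph{type} of a solution lists how many items of each color it has in each row.
\item For every type and every $J\subseteq[n]$ with $|J|\le t$, find the $\succ$-best solution of that type that contains $J$.
\item Output those solutions found in Step 3 that are not dominated by another one.
\end{enumerate}}}
\end{center}

\paragraph{Running time.} At most $d(s+1)+t=O(ds)$ pairs (row, color) occur, so there are $n^{O(ds)}$ testimonies. Each testimony prescribes $O(ds)$ counts, one of them being $|x\cap J|$. Writing these counts as digits in base $n+1$ turns the testimony into a single oracle call, with weights $n^{O(ds)}$.

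\paragraph{Correctness.} It suffices for Step 3 to find every ordinal optimum. Since the rankings are independent and uniform, the scores are i.i.d.\ $\mathrm{Exp}(1)$. Fix $y\in\calS$, let $A$ be the set of score matrices for which $y\in\OO$, and condition on $u\in A$. Raising the score of an item of $y$ preserves membership in $A$.

For the analysis, we modify the entries $(i,j)$ with $j\in y$ one at a time, starting from $J=\emptyset$. Given all the other entries, the current entry has law $\theta+\mathrm{Exp}(1)$, where $\theta\ge0$ is the threshold for membership in $A$. If the entry exceeds $\theta+\eta$, subtract $\eta$ from it. Otherwise resample it from $\theta+\mathrm{Exp}(1)$ and add $j$ to $J$.

The second case has probability $1-e^{-\eta}$ whatever $\theta$ is. In either case the new entry has law $\theta+\mathrm{Exp}(1)$, by memorylessness. So the matrix keeps its law and is independent of which cases have occurred. The number of resamplings is therefore binomial, with mean at most $dk\eta=ds$. The final matrix $\widetilde u$ lies in $A$ almost surely.

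We claim that $y$ is the $\succ$-best solution of its type that contains $J$. Suppose $x\succ y$ is another. In each row there is a color-preserving bijection $\beta$ from $y\setminus x$ to $x\setminus y$. Every $j\in y\setminus x$ lies outside $J$, so
\[
\widetilde u^i_j=u^i_j-\eta<u^i_{\beta(j)}=\widetilde u^i_{\beta(j)}.
\]
This contradicts $\widetilde u\in A$. Hence $y$ is found whenever $|J|\le t$.

A binomial variable with mean at most $ds$ reaches $t$ with probability at most $(eds/t)^t\le e^{-8ds}$. Sum over $y$, and use~\eqref{eq:main} and the Counting Lemma. Some ordinal optimum is missed with probability at most $e^{-8ds}\Ex[|\OO|]\le e^{-6ds}$. Finally, the number of scores above $H_n$ is binomial with mean at most $d$, so Step 1 gives up with probability at most $e^{-8ds}$.\qed

\medskip
When all objectives are shuffled we may take $\succ$ to be lexicographic. An algorithm that decides whether some solution has $w\cdot x=W$ then yields an exact oracle, by fixing one variable at a time with extra digits. Pseudopolynomial algorithms of this kind exist for spanning trees~\cite{BP87} and, with an error probability that repetition makes negligible, for perfect matchings~\cite{MVV87}. On simple graphs with $N$ vertices, both Pareto sets can thus be computed with high probability in time $\exp(O(d\sqrt N\ln^{3/2}N))$.

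\subsection{The exponent $\sqrt n$ is necessary}

Consider Knapsack with adversarial weights, profits drawn i.i.d.\ from an adversarial distribution, and a capacity chosen after the draw. By the Main Theorem, the Nemhauser--Ullmann algorithm solves it in expected time $e^{2\sqrt n}$, up to factors polynomial in the input size. We suppress such factors below.

\begin{proposition}
Suppose an always-correct algorithm solves this problem with $2^{o(\sqrt n)}$ expected bit operations. Then for every $\delta>0$, Subset Sum on $m$ numbers has a zero-error algorithm with expected time $2^{\delta m}$.
\end{proposition}

The conclusion contradicts the randomized Exponential Time Hypothesis (see~\cite{JLL16}).

\begin{proof}
Take positive integers $a_1,\dots,a_m$ and a target $W\le\sum_ia_i$. Let $c$ be a large integer constant, and put $n=4cm^2$. Choose an integer $K>n\sum_ia_i$, and consider the $2m$ numbers $K^i$ and $K^i+a_i$ for $i\in[m]$. For each of them create $2cm$ items with that weight. Draw every profit uniformly from the same $2m$ numbers.

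Call an item \emph{neutral} if its profit equals its weight. With probability at least $(1-e^{-c})^{2m}$, there is a neutral item of every weight. Sample the profits conditioned on this event. Let $E$ be the set of items whose profit exceeds their weight, and set the capacity to the weight of $E$ plus $W+\sum_iK^i$.

The optimal profit is at most the capacity plus the total excess of profit over weight in $E$. Equality holds exactly when some set of neutral items weighs $W+\sum_iK^i$. Reading digits in base $K$, this happens exactly when the Subset Sum instance is solvable. The conditioning multiplies the expected time by at most $(1-e^{-c})^{-2m}$, which is below $2^{\delta m/2}$ for large $c$.
\end{proof}

\section{Conclusion}

For $d=1$, and for objectives on disjoint sets of variables, the worst case is now known exactly. For $d\ge2$ objectives on the same variables, we do not know the constant in the exponent. We also do not know how much of the factor $\ln^2n$ is needed when $d$ grows. The rank argument controls only the expectation, and sharp bounds on higher moments seem to need a new idea.

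Two algorithmic questions remain. The enumeration algorithm does not detect its own rare failures, and it would be good to have an errorless version. Also, our hardness proof chooses the capacity after seeing the profits. Knapsack with a capacity fixed in advance might be solvable faster than its Pareto set can be listed.

\begin{thebibliography}{BGRR14}

\bibitem[BBJK11]{BBJK11} Ziv Bar-Yossef, Yitzhak Birk, T.~S. Jayram, and Tomer Kol. Index coding with side information. {\em IEEE Transactions on Information Theory}, 57(3):1479--1494, 2011.

\bibitem[BGG73]{BGG73} I.~N. Bernstein, I.~M. Gelfand, and S.~I. Gelfand. Schubert cells and cohomology of the spaces $G/P$. {\em Russian Mathematical Surveys}, 28(3):1--26, 1973.

\bibitem[BGRR14]{BGRR14} Tobias Brunsch, Navin Goyal, Luis Rademacher, and Heiko R\"oglin. Lower bounds for the average and smoothed number of Pareto-optima. {\em Theory of Computing}, 10(10):237--256, 2014.

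\bibitem[BKST78]{BKST78} Jon Bentley, H.~T. Kung, Mario Schkolnick, and Clark Thompson. On the average number of maxima in a set of vectors and applications. {\em Journal of the ACM}, 25(4):536--543, 1978.

\bibitem[BP87]{BP87} Francisco Barahona and William Pulleyblank. Exact arborescences, matchings and cycles. {\em Discrete Applied Mathematics}, 16(2):91--99, 1987.

\bibitem[BR15]{BR15} Tobias Brunsch and Heiko R\"oglin. Improved smoothed analysis of multiobjective optimization. {\em Journal of the ACM}, 62(1), 2015.

\bibitem[BRV07]{BRV07} Ren\'e Beier, Heiko R\"oglin, and Berthold V\"ocking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In {\em Proceedings of IPCO}, pages 53--67, 2007.

\bibitem[BV04]{BV04} Ren\'e Beier and Berthold V\"ocking. Random knapsack in expected polynomial time. {\em Journal of Computer and System Sciences}, 69(3):306--329, 2004.

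\bibitem[BV06]{BV06} Ren\'e Beier and Berthold V\"ocking. Typical properties of winners and losers in discrete optimization. {\em SIAM Journal on Computing}, 35(4):855--881, 2006.

\bibitem[Dem73]{Dem73} Michel Demazure. Invariants sym\'etriques entiers des groupes de Weyl et torsion. {\em Inventiones Mathematicae}, 21:287--301, 1973.

\bibitem[Gal68]{Gal68} David Gale. Optimal assignments in an ordered set: an application of matroid theory. {\em Journal of Combinatorial Theory}, 4(2):176--180, 1968.

\bibitem[G\"ar02]{Gar02} Bernd G\"artner. The Random-Facet simplex algorithm on combinatorial cubes. {\em Random Structures \& Algorithms}, 20(3):353--381, 2002.

\bibitem[Hae79]{Hae79} Willem Haemers. On some problems of Lov\'asz concerning the Shannon capacity of a graph. {\em IEEE Transactions on Information Theory}, 25(2):231--232, 1979.

\bibitem[JLL16]{JLL16} Klaus Jansen, Felix Land, and Kati Land. Bounding the running time of algorithms for scheduling and packing problems. {\em SIAM Journal on Discrete Mathematics}, 30(1):343--366, 2016.

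\bibitem[KSS23]{KSS23} Kathrin Klamroth, Michael Stiglmayr, and Julia Sudhoff. Ordinal optimization through multi-objective reformulation. {\em European Journal of Operational Research}, 311(2):427--443, 2023.

\bibitem[LP81]{LP81} Vladimir Lifschitz and Boris Pittel. The number of increasing subsequences of the random permutation. {\em Journal of Combinatorial Theory, Series A}, 31(1):1--20, 1981.

\bibitem[Mac91]{Mac91} I.~G. Macdonald. {\em Notes on Schubert Polynomials}. LaCIM, Universit\'e du Qu\'ebec \`a Montr\'eal, 1991.

\bibitem[MO12]{MO12} Ankur Moitra and Ryan O'Donnell. Pareto optimal solutions for smoothed analysts. {\em SIAM Journal on Computing}, 41(5):1266--1284, 2012. arXiv:1011.2249.

\bibitem[MVV87]{MVV87} Ketan Mulmuley, Umesh Vazirani, and Vijay Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 7(1):105--113, 1987.

\bibitem[NU69]{NU69} George Nemhauser and Zev Ullmann. Discrete dynamic programming and capital allocation. {\em Management Science}, 15(9):494--505, 1969.

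\bibitem[R\"og20]{Rog20} Heiko R\"oglin. Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064, 2020.

\bibitem[RT09]{RT09} Heiko R\"oglin and Shang-Hua Teng. Smoothed analysis of multiobjective optimization. In {\em Proceedings of FOCS}, pages 681--690, 2009.

\bibitem[Sot13]{Sot13} Jos\'e Soto. Matroid secretary problem in the random-assignment model. {\em SIAM Journal on Computing}, 42(1):178--211, 2013.

\bibitem[TaS15]{TaS15} Noam Ta-Shma. A simple proof of the Isolation Lemma. ECCC Report TR15-080, 2015.

\end{thebibliography}

\end{document}
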